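\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\def\F{\mathbb{F}}
\def\Z{\mathbb{Z}}
\def\one{\mathbf{1}}
\def\relwt{\texttt{rel-wt}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{The complexity of the weights of binary Reed--Muller codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W_2(r)$ be the set of relative weights of the binary Reed--Muller codes
$RM_2(r,m)$, taken over all $m$. Lovett proved that its closure contains only
dyadic rationals. We show that for every fixed order $r \ge 3$ it is NP-hard to
decide whether a dyadic rational, written in binary, belongs to $W_2(r)$. It is
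also NP-hard to decide, given $m$ in unary and $w$ in binary, whether $RM_2(r,m)$
has a codeword of weight $w$. The hard weights lie below four times the minimum
distance, and the constant four cannot be lowered unless P $=$ NP.

We also prove two unconditional results for every $r \ge 3$. It is undecidable
whether a given rational polynomial $P$ satisfies $P(2^{-t}) \in W_2(r)$ for some
positive integer $t$. Moreover, for an absolute constant $\delta>0$, the weights
up to $4-\delta$ times the minimum distance are not given by any finite list of
sums of powers of two whose exponents are subject to linear inequalities and
congruences.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper asks which numbers are weights of Reed--Muller codes.

\begin{dfn}[Reed--Muller codes]
The binary Reed--Muller code $RM_2(r,m)$ consists of the functions
$f:\F_2^m \to \F_2$ given by polynomials of total degree at most $r$.
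\end{dfn}

\begin{dfn}[Weight sets]
The weight of $f$ is the size of its support, and its relative weight is
$\relwt(f)=\Pr_x[f(x) \ne 0]$. We put
$$
W_2(r,m)=\{\relwt(f): f \in RM_2(r,m)\}, \qquad W_2(r)=\bigcup_m W_2(r,m).
$$
\end{dfn}

The least positive element of $W_2(r)$ is the relative minimum distance $2^{-r}$.
Lovett~\cite{lov} proved that every number in $[0,1]$ which is not a dyadic
rational has a neighborhood disjoint from $W_2(r)$, and he proved the analogous
statement over every prime field. Each dyadic rational in $[0,1]$ lies in $W_2(r)$
for some $r$. His theorem therefore says exactly which numbers are limits of
weights of bounded, but unspecified, order.

The natural way to improve this result is to fix the order and say which dyadic
rationals occur. For quadratics the answer is short:
$W_2(2)=\{\frac12\} \cup \{\frac12 \pm 2^{-e}: e \ge 1\}$. We show that the
improvement is intractable from the next order on. Throughout, NP-hardness refers
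to polynomial-time many-one reductions.

\begin{thm}[Main theorem]\label{thm:main}
For every fixed $r \ge 3$ the following problems are NP-hard.
\begin{enumerate}
\item Given the binary expansion of a dyadic rational $\alpha$, decide whether
$\alpha \in W_2(r)$.
\item Given $m$ in unary and $w$ in binary, decide whether $RM_2(r,m)$ has a
codeword of weight $w$.
\end{enumerate}
They remain NP-hard when $\alpha<4 \cdot 2^{-r}$ and $w<4 \cdot 2^{m-r}$,
respectively.
\end{thm}

The input of the second problem has length $O(m)$, so running time is measured in
terms of $m$ and not of the block length $2^m$. The number of codewords of weight
$w$ has only $O(m^r)$ digits. Unless P $=$ NP, it cannot be computed in time
polynomial in $m$, nor approximated within any multiplicative factor.

The constant $4$ in Theorem~\ref{thm:main} is the exact threshold.

\begin{thm}\label{thm:sparse}
For every $r \ge 3$ and $\delta>0$ there is $J$ such that each element of
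$W_2(r) \cap [0,(4-\delta)2^{-r}]$ is a sum of at most $J$ numbers $\pm 2^{-e}$
with $e \in \Z$. Membership in this set is not NP-hard unless {\rm P} $=$ {\rm NP}.
\end{thm}

Classical results present the weights as families of formulas. For instance,
Kasami and Tokura~\cite{kt70} showed that for $r \ge 2$ the positive relative
weights below $2 \cdot 2^{-r}$ are the numbers $2^{1-r}(1-2^{-t})$ with $t \ge 1$.
In general, no algorithm can tell whether such a one-parameter family contains a
weight.

\begin{thm}\label{thm:undec}
Fix $r \ge 3$. It is undecidable whether a given polynomial
$P \in \mathbb{Q}[x]$ satisfies $P(2^{-t}) \in W_2(r)$ for some integer $t \ge 1$.
\end{thm}

In view of Theorem~\ref{thm:sparse}, one may still hope for a finite list of
formulas at any fixed distance below the threshold. This fails too.

\begin{dfn}[Exponential families]
A subset of $\Z^J$ is {\em definable} if it is a Boolean combination of linear
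inequalities and congruences with integer coefficients. An {\em exponential
family} is a set $\{\sum_{j=1}^J c_j 2^{-e_j}: (e_1,\dots,e_J) \in Z\}$, where the
$c_j$ are rational and $Z$ is definable.
\end{dfn}

\begin{thm}\label{thm:list}
There is an absolute constant $\delta>0$ such that for every $r \ge 3$ the set
$W_2(r) \cap [0,(4-\delta)2^{-r}]$ is not a finite union of exponential families.
\end{thm}

The difficulty in proving hardness is that the instance is a single number, which
could be attained by polynomials unrelated to the intended ones. Our main tool is a
rigidity statement (Lemma~\ref{lem:rigid}): for certain numbers, {\em every}
polynomial of that weight comes from a linear space of matrices, and the binary
digits of the number list the ranks in that space. Here is the smallest case. If
the consecutive gaps among the integers $0<a<b<c$ exceed a certain constant, then
$$
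\tfrac38-\tfrac18\left(2^{-a}+2^{-b}+2^{-c}\right) \in W_2(3)
\quad \Longrightarrow \quad c \le a+b,
$$
because rank is subadditive. With more digits we can impose arbitrary conditions
on the dimensions of an arrangement of subspaces, up to a common scaling factor.

\subsection{Related work}
Khodabandeh and Shinkar~\cite{ks26} recently gave another proof that non-dyadic
numbers lie in holes of $W_2(r)$, and asked for a characterization of $W_2(r)$.
Our results limit the form that an answer can take.

The weights of $RM_2(2,m)$ are classical~\cite{ms77}. For general order, the
codewords below twice the minimum distance were classified in~\cite{kt70}, and
those below $2.5$ times the minimum distance by Kasami, Tokura and
Azumi~\cite{kta76}. More recent work determines the set of weights of
$RM_2(m-c,m)$ for small $c$ (see~\cite{cs23,lw24}) and the weight distribution of
$RM_2(3,11)$~\cite{kgp26}.

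Two hardness results are close to ours. Deciding whether a {\em given code} has a
word of a given weight is NP-complete~\cite{bmt78}, and computing the weight of a
{\em given cubic} is \#P-hard~\cite{ek90}. There the instance is carried by the
code or by the polynomial. To our knowledge, no hardness or undecidability result
was known for the set of weights of Reed--Muller codes.

We use the structure theorems of Haramaty and Shpilka~\cite{hs10} for biased
cubics and quartics; the case $r=3$ of Theorem~\ref{thm:sparse} follows directly
from their work. For $r \ge 5$ we also use polynomial
regularity~\cite{bfhhl13}, in the manner of Bhowmick and Lovett~\cite{bl14}. The
source of undecidability is the theorem of K\"uhne and Yashfe~\cite{ky} on
multilinear matroids. The set systems in our NP-hardness proof are a variant of
the correlation polytope problem, whose hardness is due to Pitowsky~\cite{pit91}.
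Theorem~\ref{thm:list} rests on the fact that rank functions of subspace
arrangements generate non-polyhedral cones. This was recently proved
in~\cite{lrc26}; we include a short argument for the form that we need.

\subsection{Organization}
Section~\ref{sec:thms} derives the four theorems from two lemmas. The first, which
encodes subspace arrangements by weights, is proved in Section~\ref{sec:main},
using the rigidity statement proved in Section~\ref{sec:rigid}. The second, on
the structure of light codewords, is proved in Section~\ref{sec:structure}.

\section{Proofs of Theorems~\ref{thm:main}--\ref{thm:list}}\label{sec:thms}
From now on $r \ge 3$ is fixed, and implied constants may depend on it. Vector
spaces are finite-dimensional over $\F_2$, and a {\em flat} is an affine subspace.
We write $\bias(f)=1-2\,\relwt(f)$ and $D_hf(x)=f(x+h)+f(x)$. We use two standard
facts~\cite[Chapters 13 and 15]{ms77}.
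\begin{itemize}
\item[(F1)] A non-zero polynomial of degree at most $d$ has relative weight at
least $2^{-d}$. Equality holds only for indicators of flats of codimension $d$.
\item[(F2)] If $q$ has degree at most $2$, and $B(u,v)=D_uD_vq$ is its alternating
form, then $\rk B$ is even and $\bias(q) \in \{0,\pm 2^{-\rk(B)/2}\}$.
\end{itemize}
By Presburger's theorem, the definable sets are those which are first-order
definable in $(\Z,+,<)$. A function is called definable if its graph is. Such a
function grows at most linearly.

\begin{dfn}[Tables]
A {\em table} is a symmetric function $T:I \times I \to \Z_{\ge 0}$, where $I$ is
a finite set with a distinguished element $*$, and $T(*,u)=T(*,*)$ for all $u$.
Its size is $|I|+\max T$. It is {\em realizable} if there are subspaces $S_u$ of a
common space with $\dim(S_u+S_v)=T(u,v)$ for all $u,v \in I$, including $u=v$.
\end{dfn}

In a realization, $S_*$ contains every $S_u$. Taking direct sums shows that
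positive integer multiples of a realizable table are realizable.

\begin{lemma}\label{lem:main}
From a table $T$ one can compute, in time polynomial in its size, positive
integers $n,L$ and a set $E \ni 0$ of $2^n$ non-negative integers, with $\max E$
polynomial in the size of $T$, such that
$$
P_T(x)=2^{2-r}\Big(1-2^{-n}\sum_{e \in E}x^e\Big)
$$
has the following properties for every integer $t \ge 1$.
\begin{enumerate}
\item If $tT$ is realizable, then $P_T(2^{-t}) \in W_2(r,\,r+n+2t\max E)$.
\item If $P_T(2^{-t}) \in W_2(r)$, then $2LtT$ is realizable.
\end{enumerate}
The number $n$ depends only on $|I|$. For fixed $I$, the elements of $E$ are
definable functions of the entries of $T$.
\end{lemma}

\begin{lemma}\label{lem:structure}
Let $n \ge 2$, and let $f \in RM_2(r,m)$ satisfy
$\relwt(f) \le 2^{2-r}(1-2^{-n})$. Then there is a subspace $U$ of codimension at
most $n^{O(1)}$ such that $f$ has degree at most $2$ on every coset of $U$.
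\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We reduce from $3$-colorability. Given a graph on $N \ge 1$ vertices, let
$\mathcal{J}$ consist of a symbol $\circ$ and the pairs $(v,a)$, where $v$ is a
vertex and $a \in \Z_3$. Two distinct pairs $(v,a),(v',a')$ {\em conflict} if
$v=v'$, or if $vv'$ is an edge and $a=a'$. Consider the following requirements on
subsets $X_i$, $i \in \mathcal{J}$, of a set $\Omega$. For distinct
$i,j \ne \circ$,
\begin{equation}\label{eq:sets}
\begin{gathered}
|\Omega|=9N^2+3, \qquad |X_\circ|=3, \qquad |X_i|=3N, \qquad |X_\circ \cap X_i|=1,\\
|X_i \cap X_j|=0 \text{ if $i,j$ conflict}, \qquad |X_i \cap X_j|=1 \text{ otherwise}.
\end{gathered}
\end{equation}
Let $I$ index the sets $\Omega$, $X_i^1=X_i$ and $X_i^0=\Omega \setminus X_i$,
with $*$ standing for $\Omega$. Inclusion-exclusion applied to (\ref{eq:sets})
assigns a non-negative size to the union of any two of them. Let $T$ be the table
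of these numbers.

Suppose that $\chi$ is a proper $3$-coloring. Start with three points
$b \in \Z_3$, and put $b$ in $X_\circ$ and in $X_{(v,\chi(v)+b)}$ for all $v$.
Each $X_i$ with $i \ne \circ$ now has one point, and conflicting sets are
disjoint. For every two such sets which are disjoint but do not conflict, add a
new point lying in just these two. No set has more than $3N$ points so far. Adding
points that lie in one set or in none, we reach (\ref{eq:sets}). The corresponding
coordinate subspaces of $\F_2^\Omega$ realize $T$.

Conversely, suppose that subspaces $S_*,S_i^0,S_i^1$ realize $\tau T$ for some
$\tau \ge 1$. Then $S_*=S_i^0 \oplus S_i^1$ for every $i$. For any $i,j$, the four
subspaces $S_i^a \cap S_j^b$ are independent, and by the definition of $T$ their
dimensions add up to $\dim S_*$. So the projections onto $S_i^1$ along $S_i^0$
commute, and have a common eigenbasis $\Omega$. The sets $X_i=\Omega \cap S_i^1$
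satisfy (\ref{eq:sets}) with all sizes multiplied by $\tau$. For each vertex $v$,
the three sets $X_{(v,a)}$ are disjoint and each contains a third of $X_\circ$.
Fix a point of $X_\circ$, and color $v$ by the unique $a$ for which $X_{(v,a)}$
contains it. This coloring is proper, since conflicting sets are disjoint.

Put $\alpha=P_T(1/2)$, $m=r+n+2\max E$ and $w=2^m\alpha$. These are computable in
polynomial time, $w$ is an integer, and $\alpha<4 \cdot 2^{-r}$. By
Lemma~\ref{lem:main}, $\alpha \in W_2(r,m)$ if the graph is $3$-colorable, and
$\alpha \notin W_2(r)$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Choose $n \ge 2$ with $2^{2-n} \le \delta$. Apply Lemma~\ref{lem:structure}, and
then (F2) on each of the boundedly many cosets. This gives the first statement.

In a shortest representation as a sum of terms $\pm 2^{-e}$ the exponents are
distinct. If the sum lies in $[0,1]$ and has $k$ binary digits, the exponents
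therefore lie in $[-J,k]$. So the set has polynomially many elements with at most
$k$ digits. By Mahaney's theorem~\cite{mah82}, such a set is not NP-hard unless
P $=$ NP.
\end{proof}

The {\em rank function} of subspaces $(S_x)_{x \in X}$ is
$A \mapsto \dim\sum_{x \in A}S_x$. Given any $h:2^X \to \Z_{\ge 0}$ with
$h(\emptyset)=0$, define a table on $I=2^X$, with $*=X$, by
$T_h(A,B)=h(A \cup B)$. In a realization of $tT_h$, the space $S_{A \cup B}$
contains $S_A+S_B$ and has the same dimension. Hence $tT_h$ is realizable if and
only if $th$ is the rank function of a family of subspaces.

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
By~\cite[Theorem 1.3]{ky}, applied to $\F_2$, the following is undecidable: given
the rank function $h$ of a matroid, is $th$ the rank function of a family of
subspaces for some $t \ge 1$? By Lemma~\ref{lem:main}, this happens if and only if
$P_{T_h}(2^{-t}) \in W_2(r)$ for some $t \ge 1$.
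\end{proof}

The last theorem needs two simple claims. The first is used again in
Section~\ref{sec:rigid}.

\begin{claim}\label{claim:clusters}
Let $a_j,b_j$ be integers with $\sum_j|a_j| \le 2^g$. Sort the terms
$a_j2^{-b_j}$ by $b_j$, and split them into {\em clusters} at each gap larger than
$g$ between consecutive values $b_j$. Then the sum of all terms is zero if and
only if the sum of each cluster is zero.
\end{claim}

\begin{proof}
Let $b$ be the last exponent before a split. The terms before the split add up to
an integer multiple of $2^{-b}$, and those after it add up to less than $2^{-b}$
in absolute value. If the total is zero, both parts are zero.
\end{proof}

\begin{claim}\label{claim:commute}
Let $X,Y$ be commuting operators on a space $V$. Put $q=\dim V$,
$\sigma=\dim(\ker X \cap \ker Y)$ and $g=\dim V/(XV+YV)$. Then
$q \ge j\sigma-\binom{j}{2}g$ for all integers $j \ge 1$.
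\end{claim}

\begin{proof}
View $V$ as a module over $R=\F_2[X,Y]$. Its local components on which $X$ or $Y$
is invertible contribute nothing to $\sigma$ and $g$, so we may assume that both
operators are nilpotent. By Nakayama's lemma $V=R^g/M$ for a submodule $M$. Fix a
monomial order on $R^g$. The monomials which do not lead any element of $M$ form a
basis of $V$, and fill $g$ Young diagrams. Expanded in this basis, a non-zero
vector of $\ker X \cap \ker Y$ has its leading monomial at a corner of a diagram.
So there are at least $\sigma$ corners. A diagram with $c$ corners has at least
$\binom{c+1}{2} \ge jc-\binom{j}{2}$ cells. Now sum over the diagrams.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
We encode commuting pairs by a von Staudt construction. Take thirteen subspaces
$V_1,V_2,V_3$, $F_0,F_1,F_2$, $G_0,G_1,G_2$, $H_{01},H_{02},H_{12}$ and $K$, and
require that:
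\begin{itemize}
\item $V_1,V_2,V_3$ are independent and have the same dimension $q$;
\item $F_i$ and $G_i$ are graphs of maps $f_i:V_1 \to V_2$ and $g_i:V_2 \to V_3$,
with $f_0,g_0$ invertible;
\item $H_{ij}=(F_i+G_j) \cap (V_1+V_3)=(F_j+G_i) \cap (V_1+V_3)$, and
$K=F_1 \cap V_1$.
\end{itemize}
The rank function detects containments between sums, and gives the dimension of
the intersection of any two sums. So these requirements amount to a system of
homogeneous linear equations in the rank function. The condition on $H_{ij}$ says
that $g_jf_i=g_if_j$. Once the $V_i$ are identified through $f_0,g_0$, it says
that $f_i=g_i$ and that $f_1,f_2$ commute. Every commuting pair arises in this
way. Its parameters $q$, $\sigma=\dim(K \cap F_2)$ and $g=2q-\dim(V_1+F_1+F_2)$
are linear in the rank function.

Let $n$ be given by Lemma~\ref{lem:main} for $|I|=2^{13}$, and put
$\delta=2^{2-n}$. Then $0 \le P_{T_h}(1/2) \le (4-\delta)2^{-r}$ for all $h$ on
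thirteen elements. Let $Z$ be the set of triples $(g,\sigma,q)$ obtained from
those $h$ which satisfy the linear system and have $P_{T_h}(1/2) \in W_2(r)$.

Suppose that the theorem fails for this $\delta$. By Claim~\ref{claim:clusters},
an equation $\sum c_j2^{-e_j}=0$ with fixed rational coefficients is a definable
condition on the exponents. Hence $Z$ is definable. The module
$\F_2[X,Y]/(X,Y)^a$ and the first part of Lemma~\ref{lem:main} show that
$(1,a,\binom{a+1}{2}) \in Z$ for all $a \ge 1$. By the second part, a positive
multiple of every triple in $Z$ comes from a commuting pair. So
Claim~\ref{claim:commute} with $j=a$ gives
$$
\min\{q:(1,a,q) \in Z\}=\binom{a+1}{2}.
$$
This is a definable function of quadratic growth, a contradiction.
\end{proof}

\section{Proof of Lemma~\ref{lem:main}}\label{sec:main}
We pass from weights to tables through linear spaces of matrices. The {\em rank
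set} of such a space is the set of the ranks of its members.

\begin{lemma}[Rigidity]\label{lem:rigid}
There is a positive integer $c=c(r)$ with the following property. Let $n \ge 2$,
and let $E \ni 0$ be a set of $2^n$ non-negative integers, any two of which differ
by at least $2^{cn}$. If $2^{2-r}(1-2^{-n}\sum_{e \in E}2^{-e}) \in W_2(r)$, then
some $n$-dimensional space of matrices has rank set $\{2e:e \in E\}$.
\end{lemma}

\begin{lemma}\label{lem:pencil}
From a table $T$ one can compute in polynomial time an injective function
$\rho:\F_2^n \to \Z_{\ge 0}$, with $\rho(0)=0$ and polynomially bounded values,
such that the following are equivalent for every integer $\tau \ge 1$.
\begin{enumerate}
\item[(a)] $\tau T$ is realizable.
\item[(b)] Some $n$-dimensional space of matrices has rank set
$\{\tau\rho(y):y \in \F_2^n\}$.
\end{enumerate}
In (b) the matrices may be taken square of order $\tau\max\rho$. Here
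$n=2\lfloor\log_2|I|\rfloor+9$, and for fixed $I$ each $\rho(y)$ is a definable
function of the entries of $T$.
\end{lemma}

\begin{proof}
{\em Definition of $\rho$.} Let $k=\lfloor\log_2|I|\rfloor+1$. Repeating the index
$*$ does not affect realizability. So we may assume that $I=\F_2^k$, and that $0$
and some non-zero vector are copies of $*$. Put
$$
d_2=d_4=\sum_{b \ne 0}T(b,b), \qquad d_1=d_5=(k-1)d_2, \qquad d_3=T(0,0).
$$
Let $\kappa(0)=0$, and $\kappa(u)=d_2-T(u,u)$ for $u \ne 0$. For
$z=(z_1,z_2,z_3,z_4)=(u,s,s',v)$ in
$\F_2^k \times \F_2 \times \F_2 \times \F_2^k$, let
$$
\nu(z)=\kappa(u)+\kappa(v)+
\begin{cases}
0 & (s,s')=(0,0),\\
T(u,u) & (s,s')=(1,0),\\
T(v,v) & (s,s')=(0,1),\\
T(u,v) & (s,s')=(1,1).
\end{cases}
$$
Think of $z_i$ as sitting on the edge $\{i,i+1\}$ of a path with five vertices.
For $a \in \F_2^5$, obtain $z^a$ from $z$ by replacing $z_i$ with $0$ unless
$a_i=a_{i+1}=0$. Write the points of $\F_2^n$, where $n=2k+7$, as $y=(a,z)$, and
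put
$$
\rho_0(y)=\sum_{i:\,a_i=1}d_i+\nu(z^a).
$$
Let $\ell_1,\dots,\ell_n$ be the linear forms $a_1,\dots,a_5$ and $a_1+\zeta$,
where $\zeta$ runs over the $2k+2$ bits of $z$. They are independent, and all
equal $1$ at the point $\iota=(\one,0)$. Let $[y] \in \{0,\dots,2^n-1\}$ be the
sum of $2^{j-1}$ over all $j$ with $\ell_j(y)=1$. Finally, let
$$
\rho(y)=\Lambda[y]+\rho_0(y), \qquad \text{where } \Lambda=1+n\max\rho_0.
$$
This function is injective and has the stated size and definability.

{\em From (a) to (b).} Let the spaces $S_u$ realize $\tau T$. Form the external
direct sums
$$
V_2=V_4=\bigoplus_{b \ne 0}S_b, \qquad
V_1=V_5=\bigoplus_{b \ne 0}S_b \otimes (\F_2^k/\langle b \rangle),
$$
and let $V_3=S_0$. Then $\dim V_i=\tau d_i$. Let $\Sigma:V_2 \to V_3$ add up the
components, which is a surjective map. Let $K(u):V_2 \to V_1$ send $(x_b)_b$ to
$(x_b \otimes (u+\langle b \rangle))_b$. It depends linearly on $u$, and for
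$u \ne 0$ its kernel is the summand $S_u$. Thus $\rk K(u)=\tau\kappa(u)$ and
$\Sigma(\ker K(u))=S_u$ for every $u$, including $u=0$.

Any matrices of compatible sizes satisfy
\begin{equation}\label{eq:block}
\rk\begin{pmatrix}K_1&0\\ \Sigma_1&\Sigma_2\\ 0&K_2\end{pmatrix}
=\rk K_1+\rk K_2+\dim(\Sigma_1\ker K_1+\Sigma_2\ker K_2).
\end{equation}
Let $N(z):V_2 \oplus V_4 \to V_1 \oplus V_3 \oplus V_5$ be this block matrix with
$K_1=K(u)$, $\Sigma_1=s\Sigma$, $\Sigma_2=s'\Sigma$ and $K_2=K(v)$. It is linear
in $z$ and has rank $\tau\nu(z)$. Regard it as an operator on $\bigoplus_iV_i$,
and add the identity on each $V_i$ with $a_i=1$. Such an identity block is alone
in its block column if $i$ is odd, and in its block row if $i$ is even. So it can
be used to eliminate the blocks of $N(z)$ which involve $V_i$, without changing
the others. The resulting operator therefore has rank $\tau\rho_0(a,z)$. Take its
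direct sum with the scalar matrices $\ell_j(y)\,\mathrm{Id}$ of order
$2^{j-1}\tau\Lambda$, for $j=1,\dots,n$. This gives a square matrix of order
$\tau\rho(\iota)=\tau\max\rho$ which is linear in $y$ and has rank $\tau\rho(y)$.

{\em From (b) to (a): recovering the labels.} For $M$ in the given space put
$[M]=\lfloor\rk(M)/(\tau\Lambda)\rfloor$. This is a bijection onto
$\{0,\dots,2^n-1\}$. Let $M_j$ be the member with $[M_j]=2^{j-1}$, and let
$M(y)=\sum_j\ell_j(y)M_j$. By subadditivity,
$\rk M(y) \le \tau(\Lambda[y]+n\max\rho_0)$, and so $[M(y)] \le [y]$. In
particular $M_j$ is not in the span of $M_1,\dots,M_{j-1}$. Hence $y \mapsto M(y)$
is a bijection, and summing over $y$ shows that $[M(y)]=[y]$ always. It follows
that
$$
\rk M(y)=\tau\rho(y) \qquad \text{for all } y.
$$

{\em Recovering the blocks.} Since $[y]+[y+\iota]=[\iota]$, we have
$$
\phi(y):=\rho(y)+\rho(y+\iota)-\rho(\iota)=\nu(z^a)+\nu(z^{a+\one}).
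$$
So $\phi(0,z)=\nu(z)$, and $\phi(a,z)=0$ whenever $a_i \ne a_{i+1}$ for all $i$
with $z_i \ne 0$. In particular $\phi$ vanishes at the points $(a,0)$ and
$(a^*,z)$, where $a^*=(0,1,0,1,0)$. These points span $\F_2^n$.

When $\phi(y)=0$, the ranks add in $M(\iota)=M(y)+M(y+\iota)$. The row and column
spaces of $M(y)$ then lie in those of $M(\iota)$. By linearity this containment
holds for every $y$. After changing bases and deleting zero rows and columns, we
may therefore assume that all $M(y)$ are operators on a space $V$ and that
$M(\iota)=\mathrm{Id}$. Every operator satisfies
$\ker(M^2+M)=\ker M \oplus \ker(M+\mathrm{Id})$. Thus
\begin{equation}\label{eq:idem}
\rk\left(M(y)^2+M(y)\right)=\tau\phi(y).
\end{equation}

Let $\Pi_i=M(\mathbf{e}_i,0)$, where $\mathbf{e}_i \in \F_2^5$ is the $i$-th unit
vector. These operators add up to the identity, and their ranks add up to
$\tau\rho(\iota)=\dim V$. So they are the projections of a decomposition of $V$
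into five summands, and we write operators in the corresponding block form. Put
$\Pi=\Pi_2+\Pi_4$ and $X(z)=M(0,z)$. Equation (\ref{eq:idem}) at $(a^*,z)$ gives
$$
Z(z):=X(z)^2+X(z)=\Pi X(z)+X(z)\Pi.
$$
Hence $Z(z)$ is linear in $z$, and consists of the blocks of $X(z)$ whose two
indices have different parity. Equation (\ref{eq:idem}) at $(0,z)$ gives
$\rk Z(z)=\tau\nu(z)$.

Suppose that only the component $z_i$ is non-zero, and let $j \notin \{i,i+1\}$.
Then $\phi(a^*+\mathbf{e}_j,z)=0$. Comparing (\ref{eq:idem}) at this point and at
$(a^*,z)$ shows that $X(z)$ commutes with $\Pi_j$. So only the blocks $(i,i+1)$
and $(i+1,i)$ of $Z(z)$ can be non-zero. For general $z$ it follows that $Z(z)$
has blocks only between adjacent indices, and that the two blocks between $i$ and
$i+1$ are linear functions of $z_i$ alone.

{\em Recovering the subspaces.} For odd $j$ and even $l$, take the block diagonal
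matrix $Z(z)_{jl} \oplus (Z(z)_{lj})^{\mathsf T}$ as the $(j,l)$ block of a new
matrix. This matrix has the form
$$
N'(u,s,s',v)=\begin{pmatrix}K_1(u)&0\\ s\Sigma_1&s'\Sigma_2\\ 0&K_2(v)\end{pmatrix}.
$$
Its rank is the sum of the ranks of the odd-by-even and even-by-odd parts of
$Z(z)$, which is $\tau\nu(z)$. Put $S_u=\Sigma_1\ker K_1(u)$ and
$S'_v=\Sigma_2\ker K_2(v)$. Subtracting the case $s=s'=0$ of (\ref{eq:block}) from
the other three cases gives
$$
\dim S_u=\tau T(u,u), \qquad \dim S'_v=\tau T(v,v), \qquad
\dim(S_u+S'_v)=\tau T(u,v).
$$
Taking $u=v$ shows that $S_u=S'_u$. So these spaces realize $\tau T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Take $n,\rho$ from Lemma~\ref{lem:pencil} and $c$ from Lemma~\ref{lem:rigid}. Put
$L=2^{cn}$ and $E=\{L\rho(y):y \in \F_2^n\}$. Note that $L$ is polynomial in
$|I|$.

If $tT$ is realizable then so is $LtT$. Let $M(y)$ be a linear parametrization of
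the resulting space of square matrices of order $t\max E$. A bilinear form
$x^{\mathsf T}Mx'$ has bias $2^{-\rk M}$. So the polynomial
$$
f(w,y,x,x')=w_1\cdots w_{r-3}\cdot x^{\mathsf T}M(y)x'
$$
has degree at most $r$ and relative weight $P_T(2^{-t})$, and it uses
$r-3+n+2t\max E$ variables.

If $P_T(2^{-t}) \in W_2(r)$, apply Lemma~\ref{lem:rigid} to $\{te:e \in E\}$, and
then Lemma~\ref{lem:pencil} with $\tau=2Lt$.
\end{proof}

\section{Proof of Lemma~\ref{lem:rigid}}\label{sec:rigid}
The size of the weight allows at most $n$ independent quadratic forms of large
rank, while the number of its digits requires at least $n$. The structure comes
from the resulting case of equality.

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Put $k=r-3$, and let $f$ have degree at most $r$ and the given weight. Then
\begin{equation}\label{eq:bias}
\relwt(f) \le 2^{-k-1}(1-2^{-n}), \qquad
\bias(f)=1-2^{-k}+\sum_{e \in E}2^{-k-n-e}.
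\end{equation}
By Lemma~\ref{lem:structure} we can write the domain as $Y \times U$, with
$s=\dim Y \le n^{O(1)}$, so that each $f_y=f(y,\cdot)$ has degree at most $2$. The
alternating form $B_y$ of $f_y$ is a polynomial of degree at most $k+1$ in $y$. So
these forms span a space $\mathcal{B}$ of dimension at most $(s+1)^r$.

Let $\mathcal{L}$ be the span of the members of $\mathcal{B}$ of rank at most
$2n+2$. Every member of $\mathcal{L}$ has rank at most $\Delta=(2n+2)(s+1)^r$.
Identify $\mathcal{B}/\mathcal{L}$ with $\F_2^{n'}$, and let $F(y) \in \F_2^{n'}$
be the class of $B_y$.

{\em The upper bound on $n'$.} For $\xi \ne 0$, the polynomial $\xi \cdot F$ is
non-zero and has degree at most $k+1$. By (F1),
\begin{equation}\label{eq:plotkin}
\Pr[F \ne 0]=2^{1-n'}\sum_{\xi \ne 0}\relwt(\xi \cdot F) \ge 2^{-k}(1-2^{-n'}).
\end{equation}
If $F(y) \ne 0$, then (F2) gives $\relwt(f_y) \ge \frac12(1-2^{-n-1})$. So $n'>n$
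would imply $\relwt(f) \ge 2^{-k-1}(1-2^{-n-1})^2$, contrary to (\ref{eq:bias}).
Thus $n' \le n$.

{\em Matching classes with digits.} For $\lambda \in \F_2^{n'}$ let
$$
\beta_\lambda=2^{-s}\sum_{y:\,F(y)=\lambda}\bias(f_y).
$$
Put $\gamma_0=\beta_0-1+2^{-k}$, and $\gamma_\lambda=\beta_\lambda$ for
$\lambda \ne 0$. By (\ref{eq:bias}),
\begin{equation}\label{eq:digits}
\sum_\lambda\gamma_\lambda-\sum_{e \in E}2^{-k-n-e}=0.
\end{equation}
The ranks of two forms in one class differ by at most $\Delta$. Let
$w=s+\Delta+k+1 \le n^{O(1)}$. By (F2) we can write
$\gamma_\lambda=a_\lambda2^{-b_\lambda}$ with integers $a_\lambda,b_\lambda$ such
that $|a_\lambda| \le 2^w$ and $b_0 \le w$.

Apply Claim~\ref{claim:clusters} to (\ref{eq:digits}), with $g=n+1+w$. There are
at most $2^{n+1}$ terms, so the exponents in a cluster differ by at most
$2^{n+1}g$. Choose $c$ so that this is less than $2^{cn}$ for all $n \ge 2$. Then
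the $2^n$ terms indexed by $E$ lie in different clusters, and each of these
clusters must contain some $\gamma_\lambda$. As $n' \le n$, we conclude that
$n'=n$ and that there is a bijection $\lambda \mapsto e(\lambda)$ onto $E$ with
\begin{equation}\label{eq:match}
\gamma_\lambda=2^{-k-n-e(\lambda)}.
\end{equation}
Since $b_0 \le w$, we have $\gamma_0 \ge 2^{-w}$. As $w<2^{cn}$, this forces
$e(0)=0$.

{\em The case of equality.} We now have
$\Pr[F=0] \ge \beta_0=1-2^{-k}(1-2^{-n})$, and (\ref{eq:plotkin}) is the opposite
inequality. So both are equalities. The first equality means that $f_y$ is
identically zero whenever $F(y)=0$. The second means, by (F1), that each set
$A_\xi=\{y:\xi \cdot F(y)=1\}$ with $\xi \ne 0$ is a flat of codimension $k+1$.
Fourier inversion then gives $\Pr[F=\lambda]=2^{-k-n}$ for every $\lambda \ne 0$.

Fix distinct non-zero $\xi,\xi'$. The flats $A_\xi$ and $A_{\xi'}$ share exactly
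half of their points, so they span a flat $Y'$ of codimension $k$. Every other
$A_{\xi''}$ has at least three quarters of its points in $A_\xi \cup A_{\xi'}$,
and therefore lies in $Y'$. Thus $F$ vanishes outside $Y'$. Each $A_\xi$ is a
hyperplane of $Y'$, so the restriction of $F$ to $Y'$ is an affine map onto
$\F_2^n$.

It follows that $f$ is supported on the flat $Y' \times U$ of codimension $k$. In
suitable affine coordinates, $f$ is the product of $k$ variables with its
restriction $f'$ to this flat. So $\deg f' \le 3$. Choose affine coordinates
$(\lambda,x)$ on the flat with $\lambda=F(y)$. Since $f'(0,x)=0$, each monomial of
$f'$ contains a variable $\lambda_i$. Therefore $f'(\lambda,\cdot)$ has degree at
most $2$, and its alternating form $M(\lambda)$ is linear in $\lambda$. For
$\lambda \ne 0$ we have $\gamma_\lambda=2^{-k-n}\bias(f'(\lambda,\cdot))$. By
(\ref{eq:match}) and (F2), $\rk M(\lambda)=2e(\lambda)$. The matrices $M(\lambda)$
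form the required space.
\end{proof}

\section{Proof of Lemma~\ref{lem:structure}}\label{sec:structure}
We lower the degree one step at a time. The steps rely on the following known
results.

\begin{lemma}[Theorems 1 and 3 in~\cite{hs10}]\label{lem:hs}
Let $g$ be a polynomial over $\F_2$ with $\bias(g) \ge \eta$, where
$0<\eta \le 1/2$.
\begin{enumerate}
\item If $\deg g=3$, then $g=\sum_{j \le c}\ell_jq_j+h(\ell'_1,\dots,\ell'_c)$ for
some function $h$, with $c=O(\log^4(1/\eta))$.
\item If $\deg g=4$, then $g=\sum_{j \le c}\ell_jg_j+\sum_{j \le c}q_jq'_j$, with
$c \le (1/\eta)^{O(1)}$.
\end{enumerate}
Here $\ell_j,\ell'_j$ have degree at most $1$, the $q_j,q'_j$ have degree at most
$2$, and the $g_j$ have degree at most $3$.
\end{lemma}

\begin{dfn}[Nonclassical polynomials]
A nonclassical polynomial is a function $\{0,1\}^m \to \mathbb{R}/\Z$ which is a
sum of distinct terms $2^{-j-1}\prod_{i \in S}x_i$, with $S \ne \emptyset$ and
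$j \ge 0$. Its degree is the largest $|S|+j$ among the terms, and its depth is the
largest $j$.
\end{dfn}

The next lemma combines the regularity, equidistribution and degree preservation
theorems of~\cite{bfhhl13}, as stated in~\cite[Lemmas 2.9--2.11]{bl14}.

\begin{lemma}[\cite{bfhhl13}]\label{lem:reg}
For every $d$ there is $C$ such that each $g \in RM_2(d,m)$ can be written as
$\Gamma(P_1,\dots,P_c)$, where $c \le C$ and $P_i$ is a nonclassical polynomial of
degree $d_i \le d$ and depth $k_i<d_i$. Here $\Gamma$ is an $\F_2$-valued function
on $H=\prod_i(2^{-k_i-1}\Z/\Z)$, and:
\begin{enumerate}
\item $(P_1,\dots,P_c)$ takes each value in $H$ with probability at least
$\frac{3}{4|H|}$;
\item $\Gamma(Q_1,\dots,Q_c)$ has degree at most $d$ whenever each $Q_i$ is a
nonclassical polynomial in $m$ variables of degree at most $d_i$ and depth at most
$k_i$.
\end{enumerate}
\end{lemma}

Degree four is the tight case, and there we need a weight estimate.

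\begin{claim}\label{claim:product}
Let $q(z)=z_1z_2+\dots+z_{2t-1}z_{2t}$, and let $z'$ be $2t$ further variables. If
$h(z,z')$ has degree at most $3$, then
$\relwt(q(z)q(z')+h) \ge \frac14(1-2^{-t})^2$.
\end{claim}

\begin{proof}
The weight of a function is the rank of multiplication by it on the algebra of all
functions. Filter this algebra by degree. The associated graded algebra is
$\mathcal{A} \otimes \mathcal{A}$, where
$\mathcal{A}=\F_2[z]/(z_1^2,\dots,z_{2t}^2)$. Passing to the associated graded map
does not increase rank. So the weight is at least the rank of multiplication by
$q \otimes q$ on $\mathcal{A} \otimes \mathcal{A}$.

Multiplication by $q$ on $\mathcal{A}$ has square zero. With this differential,
$\mathcal{A}$ is the tensor product of $t$ copies of the complex
$\F_2[z_1,z_2]/(z_1^2,z_2^2)$ with differential $z_1z_2$, whose homology has
dimension $2$. By the K\"unneth formula the homology of $\mathcal{A}$ has
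dimension $2^t$. So multiplication by $q$ has rank $(4^t-2^t)/2$. Squaring and
dividing by $2^{4t}$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:step}
Let $3 \le d \le r$ and $n \ge 2$. If $g$ has degree at most $d$ and
$\relwt(g) \le 2^{2-d}(1-2^{-n})$, then $g$ has degree less than $d$ on some flat
of codimension at most $n^{O(1)}$.
\end{lemma}

\begin{proof}
We may assume that $\deg g=d$.

{\em The case $d=3$.} Here $\bias(g) \ge 2^{-n}$. Apply Lemma~\ref{lem:hs}, and
take a flat of codimension $O(n^4)$ on which all the $\ell_j,\ell'_j$ are
constant.

{\em The case $d=4$.} Here $\bias(g) \ge 1/2$, so Lemma~\ref{lem:hs} applies with
$c=O(1)$. Put $t=n+1$ and $R=2c\binom{4t}{2}$. Let $U$ be the common kernel of the
linear parts of the $\ell_j$, and consider the span of the alternating forms of
the $q_j,q'_j$, restricted to $U$. While it has a non-zero member of rank at most
$R$, replace $U$ by the radical of that member. The dimension of the span drops
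each time, so the final $U$ has codimension at most $c+2cR=O(n^2)$.

Let $Q_1,\dots,Q_b$, where $b \le 2c$, be quadratics on $U$ whose alternating
forms $B_1,\dots,B_b$ are a basis of the final span. Since $Q_i^2=Q_i$, there are
constants $c_{ij}$ such that for every $x$ the function
$$
u \mapsto g(x+u)+\sum_{i<j}c_{ij}Q_i(u)Q_j(u)
$$
has degree at most $3$ on $U$. It suffices to show that all $c_{ij}$ vanish.
Suppose, after renumbering, that $c_{12}=1$.

Choose $v_1,\dots,v_{4t} \in U$ independently and uniformly, and consider the at
most $R$ bits $B_i(v_a,v_{a'})$ with $a<a'$. Take a non-empty sum of these bits.
For a suitable pair $a<a'$, fixing the other vectors turns it into
$B(v_a,v_{a'})$ plus an affine function, where $\rk B>R$. So its bias is less than
$2^{-R}$ in absolute value. By Fourier inversion, every assignment of the bits
occurs.

We can thus choose a linear map $\psi:\F_2^{2t} \times \F_2^{2t} \to U$ such that,
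up to affine functions, $Q_1 \circ \psi=q(z)$, $Q_2 \circ \psi=q(z')$, and
$Q_i \circ \psi=0$ for $i>2$. Claim~\ref{claim:product} applies to
$g(x+\psi(z,z'))$ for every $x$. Averaging over $x$ gives
$\relwt(g) \ge \frac14(1-2^{-n-1})^2>\frac14(1-2^{-n})$, a contradiction.

{\em The case $d \ge 5$.} We show that $g$ vanishes on a flat of codimension at
most $C$, the constant of Lemma~\ref{lem:reg}. We may add dummy variables so that
there are at least $Cd^2$ variables, since projecting a flat does not increase its
codimension. Apply Lemma~\ref{lem:reg}. Write the $i$-th coordinate of $H$ as
$\sum_{j=0}^{k_i}2^{-j-1}w_{ij}$ with bits $w_{ij}$, and view $\Gamma$ as a
multilinear polynomial in these bits. By the first part of that lemma,
$$
\relwt(\Gamma) \le \tfrac43 \cdot 2^{2-d}<2^{-\lfloor d/2 \rfloor}.
$$
Give $w_{ij}$ the cost $d_i-j \ge 1$, and substitute for it a product of $d_i-j$
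variables, using disjoint sets of variables for different bits. The $i$-th
coordinate becomes a nonclassical polynomial of degree $d_i$ and depth $k_i$, and
distinct monomials of $\Gamma$ remain distinct. By the second part of the lemma,
every monomial of $\Gamma$ has total cost at most $d$.

Fix the bits of cost $1$ so that the relative weight of $\Gamma$ stays below
$2^{-\lfloor d/2 \rfloor}$. What remains has degree at most $\lfloor d/2 \rfloor$,
so it is zero by (F1). A bit of cost $1$ has $j=k_i=d_i-1$, and this bit of
$P_i(x)$ is a linear function of $x$. Hence the inputs on which these bits take
the fixed values form a flat of codimension at most $C$. It is non-empty because
every value in $H$ is attained, and $g$ vanishes on it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Suppose that $3 \le d \le r$, and that $f$ has degree at most $d$ on the cosets of
a subspace $U$ of codimension $s \le n^{O(1)}$. This is true for $d=r$ with $s=0$.
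We show that the same holds with $d-1$ in place of $d$, which proves the lemma
after $r-2$ steps.

For each $x$, consider the $d$-linear form
$\Theta_x(h_1,\dots,h_d)=D_{h_1}\cdots D_{h_d}f(x)$ on $U$. It depends only on the
coset $x+U$, and is a polynomial of degree at most $r-d$ in $x$. So these forms
span a space $\mathcal{T}$ of dimension at most $(s+1)^r$.

Call a coset {\em light} if $f$ has relative weight at most $2^{2-d}(1-2^{-n})$ on
it. The forms of the light cosets span $\mathcal{T}$. Otherwise some non-zero
functional $\xi$ on $\mathcal{T}$ would vanish on all of them. By (F1) applied to
$x \mapsto \xi(\Theta_x)$, at least a $2^{d-r}$ fraction of the cosets would not
be light, and then $\relwt(f)>2^{2-r}(1-2^{-n})$.

Choose a basis of $\mathcal{T}$ from the forms of light cosets. By
Lemma~\ref{lem:step}, each basis form restricts to zero on a subspace of
codimension at most $n^{O(1)}$ in $U$. The intersection $U'$ of these subspaces
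has codimension at most $s+(s+1)^rn^{O(1)}=n^{O(1)}$, and every $\Theta_x$
restricts to zero on it. So $f$ has degree at most $d-1$ on every coset of $U'$.
\end{proof}

\begin{rmk}
For $r=3$, the only result of this section that is needed is the first part of
Lemma~\ref{lem:hs}.
\end{rmk}

\section{Open problems}
Theorem~\ref{thm:list} shows that finite lists of exponential families stop
describing the weights strictly before four times the minimum distance, but our
$\delta$ is very small. Where do they stop? In particular, is there such a list
for the weights below three times the minimum distance?

We have not shown that the problems in Theorem~\ref{thm:main} belong to NP. A
codeword is not an obvious witness, since its weight may be hard to compute.

Finally, our proofs are for binary codes. We expect the weights of Generalized
Reed--Muller codes of fixed order at least three to be hard to recognize over
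every prime field, although the threshold should be different.

\end{document}
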